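\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Ball packings and the divergence of \\ stochastic neighborhood embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic neighborhood embedding (SNE) places $n$ points in $\R^s$ by minimizing the relative entropy between prescribed affinities and Gaussian ones. Weinkove proved that the gradient flow of this entropy stays bounded when all the affinities are positive, whereas for the variant t-SNE the diameter can grow like $t^{1/4}$. We ask what becomes of the SNE bound when affinities vanish or tend to zero.

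Positivity on the edges of a graph forces boundedness exactly when the graph is connected and cannot be realized by tangencies in a packing of equal balls. In general SNE can diverge much faster than $t^{1/4}$: for each fixed $s\ge 2$, the optimal growth exponent on $n$ points is $\frac12-\ee^{-\Theta(n)}$. For positive affinities, an exponent of the same form governs the limiting diameter in terms of the smallest affinity. The upper bounds come from real algebraic geometry, and the lower bounds from a packing of discs which mechanically extracts repeated square roots.
\end{abstract}

\maketitle

\section{Introduction}

Neighbor embedding methods draw a large data set in two or three dimensions, trying to keep similar items close to each other. The first of them was the \emph{stochastic neighborhood embedding} (SNE) of Hinton and Roweis \cite{HR}. Its Gaussian kernel tends to crowd the picture together, and for this reason van der Maaten and Hinton \cite{vH} replaced it by a Cauchy kernel, obtaining t-SNE. Weinkove \cite{W} gave a rigorous form to this contrast: along the gradient flow, t-SNE can send points to infinity, while SNE cannot. In this paper we show that the confinement of SNE is due to an obstruction from sphere packing, and we determine how badly it can fail when the obstruction is removed. We first recall the model and then state the problem and our answers.

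\subsection{The SNE algorithm}
We use the symmetric form of SNE \cite{CSMH, vH}. Fix integers $s\ge 1$ and $n>s+1$. The data enter only through their \emph{affinities}, which are numbers $p_{ij}=p_{ji}\ge 0$, for distinct $i,j\in\{1,\ldots,n\}$, with $\sum_{i\ne j}p_{ij}=1$. To a configuration $Y=(y_1,\ldots,y_n)\in(\R^s)^n$ one associates
$$q_{ij}=\frac{\exp(-|y_i-y_j|^2)}{\sum_{k\neq l}\exp(-|y_k-y_l|^2)},\qquad \cC(Y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}}\ge 0,$$
with $0\log 0=0$. The algorithm seeks a minimum of the relative entropy $\cC$ by gradient descent. In t-SNE the kernel $\exp(-x)$ is replaced by $(1+x)^{-1}$.

Much of the mathematical literature concerns the recovery of clusters; see Shaham and Steinerberger \cite{SS}, Arora, Hu and Kothari \cite{AHK} and Linderman and Steinerberger \cite{LS}. More recently, Calder, Huang, Murray and Pickarski \cite{CHMP} studied the continuum limit of t-SNE, and Haridas and Murray \cite{HM} constructed critical points by exploiting symmetry. Two papers are closer to ours. Jeong and Wu \cite{JW} gave conditions on data sampled from a manifold under which the t-SNE flow is bounded. Weinkove \cite{W} assumed only that every $p_{ij}$ is positive. He proved that the diameter is $O(t^{1/4})$ for t-SNE and $O(1)$ for SNE, and that neither power can be lowered. As far as we know, this is still the best available statement about the long-time size of the SNE flow.

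\subsection{The gradient flow with small affinities}
The gradient flow of $\cC$ is the system
\begin{equation}\label{flow}
\frac{dy_i}{dt}=-4\sum_{j\,|\,j\ne i}(p_{ij}-q_{ij})(y_i-y_j),\qquad Y(0)=Y_0.
\end{equation}
Its right side grows at most linearly, so solutions exist for all $t\ge0$. The bound of \cite{W} degenerates as $\min p_{ij}\to0$. This is a natural limit to consider. The usual affinities are exponentially small in the squared distances between data points, and fast implementations set most of them to zero \cite{vM}.

\medskip
\noindent{\bf Problem.} \ Which of the $p_{ij}$ must be positive for the flow (\ref{flow}) to be bounded? If it is unbounded, how fast can the diameter grow? If all the $p_{ij}$ are positive, how large can the limiting diameter be in terms of the smallest of them?

\medskip

\begin{remark}
The gradient flow of any nonnegative function moves a distance $O(t^{1/2})$ in time $t$. One might expect SNE to be far slower than this, since its repulsive forces decay like a Gaussian. The simplest unbounded solution indeed has diameter of order $\sqrt{\log t}$ (Example \ref{expath}). We will see that this expectation is wrong.
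\end{remark}

\subsection{Results}
A \emph{packing} in $\R^s$ is a configuration $\theta=(\theta_1,\ldots,\theta_n)$ with $|\theta_i-\theta_j|\ge1$ for all $i\ne j$. Its \emph{contact graph} joins $i$ to $j$ when $|\theta_i-\theta_j|=1$. Contact graphs in the plane are also known as penny graphs. We call a graph on $\{1,\ldots,n\}$ \emph{packable in $\R^s$} if it is contained in the contact graph of a packing in $\R^s$.

\begin{theorem}\label{thmcrit}
For a graph $G$ on $\{1,\ldots,n\}$, the following are equivalent.
\begin{enumerate}
\item[(a)] Whenever $p_{ij}>0$ on the edges of $G$, every solution of \eqref{flow} is bounded.
\item[(b)] Whenever $p_{ij}>0$ on the edges of $G$, the entropy $\cC$ attains its infimum.
\item[(c)] $G$ is connected and is not packable in $\R^s$.
\end{enumerate}
\end{theorem}

The SNE bound of \cite{W} is the case of the complete graph, which is not packable because $\R^s$ contains at most $s+1$ equidistant points. Far less positivity is enough. In a planar packing each point has at most six contacts, and an extreme point of the convex hull has at most three. So for $s=2$ the flow is bounded if the graph of positive affinities is connected and has either one vertex of degree at least seven or all vertices of degree at least four.

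The next two theorems are our main results. The letters $C,c$ stand for positive constants which can change from one occurrence to the next. Unless we say otherwise they may depend on $n$, $s$, $(p_{ij})$ and $Y_0$, but not on $t$.

\begin{theorem}\label{thmupper}
There is an absolute constant $K$ such that the following hold with $b=\ee^{-Kns}$.
\begin{enumerate}
\item[(i)] For all affinities and all initial data,
$$\diam Y(t)\le C\,t^{\frac1{2+b}}\qquad\text{for }t\ge1.$$
\item[(ii)] If $p_{ij}\ge\eta>0$ for all $i\ne j$, then for all initial data,
$$\limsup_{t\to\infty}\,\diam Y(t)\le C\,\eta^{-\frac1{2+b}},$$
where $C$ depends only on $n$ and $s$. The same bound holds for every critical point of $\cC$.
\end{enumerate}
\end{theorem}

The gain over the exponent $1/2$ is exponentially small in $n$. This is unavoidable, already in the plane.

\begin{theorem}\label{thmlower}
Let $s=2$, $k\ge1$ and $n\ge 19k+49$, and put
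$$\alpha=\frac{1}{2+2^{1-k}}.$$
There is a connected penny graph $G$ on $n$ vertices with the following property. For all $(p_{ij})$ in a nonempty open set of the affinities supported on $G$, there is a nonempty open set of initial data $Y_0$ such that:
\begin{enumerate}
\item[(i)] The solution of \eqref{flow} satisfies $c\,t^{\alpha}\le\diam Y(t)\le C\,t^{\alpha}$ for $t\ge1$.
\item[(ii)] For all small $\eta>0$, the solution $Y^\eta(t)$ with initial data $Y_0$ and with the positive affinities $p^\eta_{ij}=(1-\eta)p_{ij}+\frac{\eta}{n(n-1)}$ satisfies
$$\liminf_{t\to\infty}\,\diam Y^\eta(t)\ge c\,\eta^{-\alpha},$$
with $c$ independent of $\eta$.
\end{enumerate}
\end{theorem}

The exponents here are $\frac13,\frac25,\frac49,\frac8{17},\ldots$. A planar solution is also a solution in $\R^s$ for any $s\ge2$. Taking $k=\lfloor(n-49)/19\rfloor$, we obtain the following.

\begin{corollary}
Let $\alpha(n,s)$ be the infimum of the exponents $\alpha$ such that $\diam Y(t)=O(t^\alpha)$ for all affinities and all initial data. For $s\ge2$ and $n\ge68$,
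$$\frac12-6\cdot2^{-n/19}\ \le\ \alpha(n,s)\ \le\ \frac12-\frac16\,\ee^{-Kns}.$$
The same inequalities hold for the optimal exponent of $1/\eta$ in Theorem \ref{thmupper}(ii).
\end{corollary}

\subsection{Packings and linkages}
Here is the mechanism behind these exponents. The Gaussian entropy depends only on \emph{differences} of squared distances. If the points are spread out at a scale $L$ and the entropy stays bounded, then after division by $L$ the pairs with positive affinity have length $1+O(L^{-2})$. They form a linkage whose bars have a tolerance of order $L^{-2}$. Two bars which are pulled straight and then given a slack $\varepsilon$ buckle through an angle of order $\sqrt\varepsilon$. Connecting $k$ such devices in series produces an angle $\delta\approx L^{-2^{1-k}}$. One redundant bar turns this angle into an excess entropy of order $\delta$, which can be reduced only by increasing $L$. This gives $dL/dt\approx\delta/L$, and so $L\approx t^\alpha$. The linkage has to be built from non-overlapping discs, so such examples are much sparser than the neighbor graphs used in practice.

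Buckling in series is a known idea in rigidity theory, where it underlies the Leonardo frameworks; see Gortler, Holmes-Cerfon and Theran \cite[Section 8]{GHT} and the references there. What we add is a realization by a packing of size $O(k)$, its coupling to the entropy, and the analysis of the flow.

The upper bounds start, as in \cite{JW,W}, from the evolution of $|Y|^2$. We control it by an inequality of Bochnak--\L ojasiewicz type at infinity, in the spirit of \cite{KOS,DG}. Those papers treat semialgebraic functions, and $\cC$ is not one. It is definable in an o-minimal structure, and for such functions Do, Jentzen and Kuckuck \cite{DJK} have recently shown that trajectories escaping to infinity have a limiting direction. Definability alone gives no power saving in the speed, however: the flow of $1/\log|Y|$ has $|Y|\approx t^{1/2}/\log t$. Our observation is that $\nabla\cC$ always lies in a semialgebraic family of convex sets which does not depend on the affinities.

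\medskip

Section \ref{secprelim} rewrites the entropy in terms of squared distances. Theorems \ref{thmcrit}, \ref{thmupper} and \ref{thmlower} are proved in Section \ref{secproofs}. Section \ref{secex} contains two small examples, one of which has seven points and diameter of order $t^{1/4}$. Section \ref{secq} lists some questions that we leave open.

\section{The entropy in terms of squared distances}\label{secprelim}

We index by the $M=\binom n2$ unordered pairs $e=\{i,j\}$, and write
$$P_e=2p_{ij},\qquad Q_e=2q_{ij},\qquad d_e=|y_i-y_j|^2.$$
Then $P$ and $Q$ are probability vectors. Fix any pair $f$ and set $u_e=d_e-d_f$. Since $Q_e$ is proportional to $\exp(-u_e)$,
\begin{equation}\label{Cu}
\cC=\sum_eP_e\log P_e+\sum_eP_eu_e+\log\sum_e\exp(-u_e),\qquad \nabla\cC=\sum_e(P_e-Q_e)\nabla u_e.
\end{equation}
Here $\nabla$ is the Euclidean gradient on $(\R^s)^n$, and (\ref{flow}) reads $dY/dt=-\nabla\cC$. If $f$ is a \emph{closest pair}, meaning that $d_f=\min_ed_e$, then
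\begin{equation}\label{closest}
u_e\ge0,\qquad Q_e\le\exp(-u_e),\qquad \sum_eP_eu_e\le\cC+\log M.
\end{equation}

The flow preserves $\sum_iy_i$. We say that $Y$ is \emph{centered} if this sum vanishes, in which case $|Y|$ and $\diam Y$ are comparable, with constants depending only on $n$. Along the flow $\frac d{dt}\cC=-|\nabla\cC|^2$. Hence every limit point of a bounded solution is a critical point, and by the Cauchy--Schwarz inequality, for $t_1<t_2$,
\begin{equation}\label{length}
|Y(t_2)-Y(t_1)|\le\int_{t_1}^{t_2}|\nabla\cC|\,dt\le (t_2-t_1)^{1/2}\big(\cC(Y(t_1))-\cC(Y(t_2))\big)^{1/2}.
\end{equation}

\section{Proofs of the main results}\label{secproofs}

\subsection{The criterion for boundedness}

\begin{proof}[Proof of Theorem \ref{thmcrit}]
Assume (c), and let $P$ be positive on the edges of $G$. To prove (a) and (b) it suffices to bound the diameter on each sublevel set of $\cC$. Suppose that $\cC$ is bounded along a sequence of centered configurations whose diameters tend to infinity, and let $L$ be the minimal distance in such a configuration. By (\ref{closest}), every edge $e$ of $G$ has $L^2\le d_e\le L^2+C$. As $G$ is connected, $(\diam Y)^2\le n^2(L^2+C)$. Therefore $L\to\infty$, and a subsequence of $Y/L$ converges to a packing whose contact graph contains $G$. This contradicts (c).

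Now assume that (c) fails. We find $P$, positive on $G$, for which $\inf\cC$ is not attained. If $G$ is disconnected, split the vertices into two nonempty sets with no edge between them, and let $P$ be uniform on the pairs which lie within one of these sets. Starting from any configuration, translating one set far away preserves $\sum_e P_ed_e$ and strictly decreases $\sum_e\exp(-d_e)$. So it strictly decreases $\cC$. If $G$ is connected, it is contained in the contact graph $H$ of a packing $\theta$, and we let $P$ be uniform on the edges of $H$. Then $\cC(L\theta)\to0$ as $L\to\infty$. But $H$ is not complete, since $n>s+1$. Hence $Q\ne P$ and $\cC>0$ at every configuration. In both cases (b) fails.

For this $P$, the set of critical values of $\cC$ is definable in the real exponential field. By Wilkie's theorem \cite{Wi} it is a finite union of points and intervals, so by Sard's theorem it is finite. All its elements exceed $\inf\cC$, and we can choose $Y_0$ with $\cC(Y_0)$ below all of them. The solution starting at $Y_0$ has no critical limit point, so it is unbounded. Thus (a) fails too.
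\end{proof}

\subsection{The upper bounds}
We use the following standard facts of real algebraic geometry \cite{BCR,vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function $h(R)$ is smooth and monotone for large $R$, and is either eventually zero or asymptotic to a nonzero multiple of a power of $R$. If it is bounded, then $Rh'(R)\to0$. We also need quantifier elimination in the following effective form \cite[Theorem 14.16]{BPR}.

\smallskip
\noindent(QE) \ \emph{Let a subset of $\R^{2+m}$ be defined by a Boolean combination of polynomial inequalities of degree at most $5$. Then its projection to $\R^2$ is defined by a Boolean combination of polynomial inequalities of degree at most $5^{O(m)}$. This bound does not depend on the number of polynomials.}
\smallskip

For a configuration $Y$ with a closest pair $f$, let $\cG(Y,f)\subset(\R^s)^n$ be the convex hull of the $2M$ vectors
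$$\nabla u_e\qquad\text{and}\qquad-\frac{\nabla u_e}{(1+u_e)^2}.$$
It contains $\nabla u_f=0$. The following lemma says that, far from the origin, no element of this set can have a large inward radial component.

\begin{lemma}\label{lemloj}
There is an absolute constant $K$, and a constant $C=C(n,s)$, such that with $b=\ee^{-Kns}$,
$$-Y\cdot g\le C|Y|^{-b}\big(1+|Y||g|\big)$$
for all $Y\ne0$, all closest pairs $f$ and all $g\in\cG(Y,f)$.
\end{lemma}

\begin{proof}
For $R>0$ define
$$\rho(R)=\max\left\{\frac{-Y\cdot g}{1+R|g|}\ :\ |Y|=R,\ f\text{ a closest pair of }Y,\ g\in\cG(Y,f)\right\}.$$
The maximum exists by compactness. The function $\rho$ is semialgebraic, and $0\le\rho\le1$.

We first show that $\rho(R)\to0$. Choose semialgebraically in $R$ a maximizer $Y(R)$, $f(R)$ and
$$g(R)=\sum_e\lambda_e\nabla u_e-\sum_e\mu_e\frac{\nabla u_e}{(1+u_e)^2},\qquad\lambda_e,\mu_e\ge0,\quad\sum_e(\lambda_e+\mu_e)=1.$$
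For large $R$ the pair $f$ is constant and $Y(R)$ is smooth. Let a prime denote the derivative along this curve. Each $u_e$ is nonnegative and semialgebraic in $R$. Either it is bounded, and $Ru_e'\to0$, or it tends to $+\infty$, and eventually $u_e'\ge0$. In both cases $Ru_e'\ge-o(1)$. The functions $(1+u_e)^{-1}$ are bounded, so
$$RY'\cdot g=\sum_e\lambda_eRu_e'+\sum_e\mu_eR\Big(\frac1{1+u_e}\Big)'\ge-o(1).$$
Since $Y/R$ is bounded, we also have $RY'-Y=R^2(Y/R)'=o(R)$. It follows that $-Y\cdot g\le o(1)(1+R|g|)$, as claimed.

Next we bound the rate, by the method used for effective \L ojasiewicz inequalities in \cite{So}. By Carath\'eodory's theorem, every $g\in\cG(Y,f)$ is a convex combination of $ns+1$ of the generating vectors. So for $R>0$, we have $r\le\rho(R)$ if and only if there exist $Y,g\in\R^{ns}$, $w,z\in\R^{ns+1}$ and $\tau\in\R$ such that, for some pairs $f,e_0,\ldots,e_{ns}$,
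\begin{gather*}
|Y|^2=R^2,\qquad u_e\ge0\ \text{ for all }e,\qquad \tau\ge0,\qquad\tau^2=|g|^2,\qquad r(1+R\tau)\le-Y\cdot g,\\
g=\sum_lw_l\nabla u_{e_l},\qquad\sum_lz_l=1,\qquad z_l\ge0,\qquad\text{and for each }l,\ \ w_l=z_l\ \text{ or }\ w_l(1+u_{e_l})^2=-z_l.
\end{gather*}
There are $4ns+3$ quantified real variables, and all the degrees are at most $5$. By (QE), the set $\{(R,r):R>0,\ r\le\rho(R)\}$ is described by polynomials of degree at most $D\le\ee^{Kns}$. The graph of $\rho$ lies in its boundary. Hence there is a nonzero polynomial $\Pi$ of degree at most $D$ with $\Pi(R,\rho(R))=0$ for all large $R$.

If $\rho$ is not eventually zero, then $\rho(R)\sim cR^{-\beta}$ with $\beta>0$. Two distinct monomials $R^ir^j$ and $R^{i'}r^{j'}$ of $\Pi$ must have the same order of growth along the graph, so $\beta=(i-i')/(j-j')\ge1/D\ge b$. Together with $\rho\le1$, this gives $\rho(R)\le CR^{-b}$ for all $R>0$.
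\end{proof}

\begin{proof}[Proof of Theorem \ref{thmupper}]
Let $Y$ be centered, with $R=|Y|$ and with a closest pair $f$. By (\ref{closest}), $Q_e(1+u_e)^2\le2$. So (\ref{Cu}) expresses $\nabla\cC$ as a nonnegative combination of the generators of $\cG(Y,f)$ with total weight at most $1+2M\le3M$. Thus
\begin{equation}\label{inG}
\frac1{3M}\nabla\cC\in\cG(Y,f).
\end{equation}

For (i), we may assume that the solution is centered. Lemma \ref{lemloj} and (\ref{inG}) give
$$\frac d{dt}R^{2+b}=-(2+b)R^b\,Y\cdot\nabla\cC\le C\big(1+R|\nabla\cC|\big).$$
Let $R_*$ be the maximum of $R$ on $[0,t]$, where $t\ge1$. Integrating and using (\ref{length}),
$$R_*^{2+b}\le Ct+CR_*t^{1/2}.$$
Hence $R_*^{2+b}\le Ct$ or $R_*^{1+b}\le Ct^{1/2}$. In either case $R_*\le Ct^{1/(2+b)}$.

For (ii), the constants below depend only on $n$ and $s$. Let $Y\neq0$ be a centered critical point and let $e$ be a farthest pair. As in \cite{W}, we have $u_e\ge cR^2$: the function $\max d_e-\min d_e$ is homogeneous of degree two, and it is positive on the centered unit sphere because $n>s+1$. Since $P_e\ge\eta$, the proof of (\ref{inG}) also shows that
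$$g:=\frac{\nabla\cC-\eta\nabla u_e}{3M}=-\frac{\eta\nabla u_e}{3M}\in\cG(Y,f).$$
Now $-Y\cdot g=2\eta u_e/(3M)\ge c\eta R^2$ and $|g|\le C\eta R$. By Lemma \ref{lemloj},
$$c\eta R^2\le CR^{-b}(1+\eta R^2).$$
If $R$ exceeds some $R_0(n,s)$, the last term can be absorbed on the left, and $\eta R^{2+b}\le C$. Since $\eta\le1$, this inequality also holds when $R\le R_0$. This proves the bound for critical points. By Theorem \ref{thmcrit} every solution is bounded, and its limit points are critical, so (ii) follows.
\end{proof}

\subsection{From a singular packing to a growth rate}
For the rest of this section $s=2$, and we identify $\R^2$ with $\mathbb C$. The next proposition reduces Theorem \ref{thmlower} to a problem in plane geometry.

\begin{proposition}\label{propdyn}
Let $\theta^0\in\mathbb C^n$ be a packing whose contact graph $G$ has $2n-2$ edges. Label two of them $f$ and $*$, and index vectors $v\in\R^{2n-4}$ by the others. Let $N\ge1$ be an integer. Suppose that there is a real analytic map $\theta(\delta,v)\in\mathbb C^n$, defined near a point $(0,v^0)\in\R\times\R^{2n-4}$, such that:
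\begin{enumerate}
\item[(H1)] $\theta(0,v)=\theta^0$ for all $v$, and the two endpoints of $f$ do not depend on $(\delta,v)$.
\item[(H2)] $d_e(\theta)=1+\delta^Nv_e$ for every edge $e\ne f,*$ of $G$.
\item[(H3)] $d_*(\theta)=1+\delta^N\big(\ell(v)+\delta h(v)+O(\delta^2)\big)$, where $\ell$ is linear and $h(v^0)\ne0$.
\end{enumerate}
Then the conclusions of Theorem \ref{thmlower} hold for $G$ with $\alpha=N/(2N+2)$.
\end{proposition}

\begin{proof}
\emph{Step 1: coordinates.} For large $L$ put $\delta=L^{-2/N}$, and let $Y$ be the image of $L\theta(\delta,v)$ under an orientation-preserving isometry of the plane. With $u_e=d_e(Y)-d_f(Y)$ we have
$$d_f(Y)=L^2,\qquad u_e=v_e\ \text{ for the edges }e\ne f,*,\qquad u_*=\ell(v)+\delta h(v)+O(\delta^2).$$
So $L$ and $v$ are smooth functions of $Y$. The isometry is one too, since it is determined by the endpoints of $f$. There are $1+(2n-4)+3=2n$ parameters, which therefore form a coordinate system on an open subset of $\mathbb C^n$. In this set $\diam Y$ is comparable to $L$. By (H1) we have $\partial_v\theta=O(\delta)$, so
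\begin{equation}\label{metric}
|\partial_LY|\le C,\qquad|\partial_vY|\le CL\delta.
\end{equation}

Let $P$ be supported on $G$. If $e$ is not an edge, then $u_e=\delta^{-N}(d_e(\theta)-1)$ with $d_e(\theta^0)>1$. So $\exp(-u_e)$ extends smoothly to $\delta=0$ and vanishes there to infinite order. By (\ref{Cu}), $\cC$ is a smooth function of $(\delta,v)$ up to $\delta=0$. To write its expansion, define $w(v)\in\R^G$ by $w_f=0$, $w_*=\ell(v)$ and $w_e=v_e$ otherwise. Let $Q^v$ be the probability vector on the edges of $G$ proportional to $\exp(-w_e(v))$. Then
\begin{gather*}
\cC=F_0(v)+\delta F_1(v)+O(\delta^2),\\
F_0(v)=\sum_{e\in G}P_e\log P_e+P\cdot w(v)+\log\sum_{e\in G}\exp(-w_e(v)),\qquad F_1(v)=(P_*-Q^v_*)\,h(v).
\end{gather*}
The derivative of $F_0$ in a direction $v'$ is $(P-Q^v)\cdot w(v')$, and its second derivative is the variance of $w(v')$ with respect to $Q^v$. As $w_f=0$, this variance is positive for $v'\ne0$.

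\smallskip
\emph{Step 2: the affinities.} Define $\omega\in\R^G$ by $\omega_*=1$, by $\omega_e=-\partial\ell/\partial v_e$ for $e\ne f,*$, and by $\sum_e\omega_e=0$. Then $\omega\cdot w(v)=0$ for all $v$. Put $P^0=Q^{v^0}+\lambda\omega$, where $\lambda\ne0$ is small and has the sign of $h(v^0)$. This is a probability vector with support $G$. For $P=P^0$ we have $\nabla F_0(v^0)=0$ and $F_1(v^0)=\lambda h(v^0)>0$. By the implicit function theorem, for every $P$ supported on $G$ and near $P^0$, the function $F_0$ has a nondegenerate minimum $\bar v$ near $v^0$ with $F_1(\bar v)>0$. Fix such a $P$.

Let $U$ be the set of configurations with $0<\delta\le\delta_0$ and $|v-\bar v|\le r$. It is closed in $\mathbb C^n$, since the diameter tends to infinity as $\delta\to0$. Put $\cE=\cC-F_0(\bar v)$. If $\delta_0$ and $r$ are small, then on $U$,
\begin{equation}\label{Ecomp}
c\big(|v-\bar v|^2+\delta\big)\le\cE\le C\big(|v-\bar v|^2+\delta\big),
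\end{equation}
and also $\partial_\delta\cC\ge c$ and $|\partial_v\cC|\ge c|v-\bar v|-C\delta$. Since $d\delta/dL=-2\delta/(NL)$, the chain rule and (\ref{metric}) give
\begin{equation}\label{grad}
|\nabla\cC|\ge\frac{c\delta}L,\qquad|\nabla\cC|\ge\frac{c|v-\bar v|-C\delta}{L\delta}.
\end{equation}
By (\ref{Ecomp}) there is $\kappa>0$ with $\cE\ge\kappa$ on the boundary of $U$. Our set of initial data is $U_0=\{Y\in U:\cE<\kappa\}$, which is open and nonempty. A solution starting in $U_0$ remains there, since $\cE$ is nonincreasing.

\smallskip
\emph{Step 3: proof of (i).} We claim that $\cE\le C\delta$ along such a solution. Since $L$ is the distance between two of the points, $|dL/dt|\le\sqrt2\,|\nabla\cC|$. Hence
\begin{equation}\label{ratio}
\frac d{dt}\log\frac\cE\delta=-\frac{|\nabla\cC|^2}{\cE}+\frac2{NL}\frac{dL}{dt}\le-\frac{|\nabla\cC|}{\cE}\Big(|\nabla\cC|-\frac{3\cE}L\Big).
\end{equation}
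Suppose that $\cE\ge\Lambda\delta$ at some time, where $\Lambda$ is a large constant. Recall that $\cE<\kappa$. Then $|v-\bar v|\ge c\sqrt\cE$ by (\ref{Ecomp}), while $\delta\le\sqrt{\kappa\cE}/\Lambda$. The second inequality in (\ref{grad}) gives
$$|\nabla\cC|\ge\frac{c\sqrt\cE}{L\delta}\ge\frac{c\Lambda}{L\sqrt\cE}\ge\frac{3\cE}L$$
if $\Lambda$ is large enough. By (\ref{ratio}), the ratio $\cE/\delta$ is nonincreasing whenever it is at least $\Lambda$. This proves the claim.

Now $L^{-2}=\delta^N$, so the first inequality in (\ref{grad}) and the claim yield
$$\frac{d\cE}{dt}=-|\nabla\cC|^2\le-c\,\delta^{N+2}\le-c\,\cE^{N+2}.$$
Therefore $\cE\le Ct^{-1/(N+1)}$. As $\delta\le C\cE$, we conclude that $L=\delta^{-N/2}\ge ct^\alpha$. In the other direction, since $\cE>0$, (\ref{length}) gives
$$|Y(t')-Y(t)|\le\big(t\,\cE(Y(t))\big)^{1/2}\le Ct^\alpha\qquad\text{for }1\le t\le t'\le2t.$$
Summing over dyadic intervals shows that $\diam Y(t)\le Ct^\alpha$ for $t\ge1$.

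\smallskip
\emph{Step 4: proof of (ii).} Let $\cC_1\ge0$ be the entropy for the uniform affinities. By (\ref{Cu}), the entropy for $(p^\eta_{ij})$ is $(1-\eta)\cC+\eta\,\cC_1$ up to an additive constant. So as long as $Y^\eta(t)\in U$,
$$\cE(Y^\eta(t))\le\cE(Y_0)+\frac\eta{1-\eta}\,\cC_1(Y_0).$$
For small $\eta$ the right side is less than $\kappa$, and the solution never leaves $U$. It is bounded by Theorem \ref{thmcrit}. Each of its limit points lies in $U$ and satisfies $(1-\eta)\nabla\cC=-\eta\nabla\cC_1$. Since $|\nabla\cC_1|\le CL$, we get $c\delta/L\le C\eta L$ from (\ref{grad}). That is, $L^{2+2/N}\ge c/\eta$, or $L\ge c\eta^{-\alpha}$.
\end{proof}

\subsection{A packing which extracts square roots}

\begin{proof}[Proof of Theorem \ref{thmlower}]
We verify the hypotheses of Proposition \ref{propdyn} with $N=2^k$.

\smallskip
\emph{Step 1: the packing.} Let $\zeta=\ee^{\ii\pi/3}$. For integers $x,y$ with $x+y$ even, write
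$$[x,y]=\frac x2+\ii\,\frac{\sqrt3\,y}2.$$
These points form the triangular lattice, and any finite set of them is a packing. Two of them touch if and only if their difference is $\pm[2,0]=\pm1$, $\pm[1,1]=\pm\zeta$ or $\pm[-1,1]=\pm\zeta^2$. Call a set of lattice points a \emph{body} if it can be ordered so that the first two points touch, and each later point touches exactly two earlier points, which touch each other. A body with $m$ points has $2m-3$ contacts.

The following list, in the order given, is a body:
$$B=\big([0,0],\,[-1,1],\,[1,1],\,[0,2],\,[-2,2],\,[2,2],\,[1,3],\,[3,3],\,[2,4],\,[4,4],\,[5,3]\big).$$
For $0\le j\le k$ let $B_j=B+[8j,0]$, and name three of its points
$$a_j=[8j,0],\qquad m_j=[8j-2,2],\qquad o_j=[8j+5,3].$$
For $l=1,2,3$ put $\xi_l=[8k+4+4l,0]$ and $\xi_l'=\xi_l+\zeta$. Let $X=n-11k-32$, so that $X\ge8k+17$. We define two more bodies, again listing their points in a suitable order.
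\begin{itemize}
\item The \emph{base} $A$ begins with the zigzag $[-1,-1],[0,-2],[1,-1],[2,-2],\ldots$, whose first coordinate runs from $-1$ to $X$. It continues with $a_0,\ldots,a_k$, then $\xi_1,\xi_2,\xi_3$, then $[-2,0]$, and ends with the remaining ten points of $B_0$.
\item The \emph{carriage} $T$ begins with the zigzag $[8k+7,3],[8k+8,2],[8k+9,3],\ldots,[8k+18,2]$ of twelve points, and ends with $\xi_1',\xi_2',\xi_3'$. We write $m_{k+1}=[8k+7,3]$.
\end{itemize}
Let $\theta^0$ be the union of $A,B_1,\ldots,B_k$ and $T$; see Figure \ref{fig}. These bodies are disjoint, except that $B_j$ shares its \emph{hinge} $a_j$ with $A$. The number of points is $(X+2)+4+11(k+1)+15=n$. Comparing the points in equal and adjacent rows, one finds that the only contacts which do not lie within one of the $k+2$ bodies are
$$\text{the \emph{links} }\ o_{j-1}m_j\quad(1\le j\le k+1),\qquad\text{and the \emph{cranks} }\ \xi_l\xi_l'\quad(1\le l\le3).$$
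So the contact graph $G$ is connected and has $2(n+k)-3(k+2)+(k+4)=2n-2$ edges. Let $f$ be the first edge of $A$, and let $*$ be the third crank.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.38cm,y=0.658cm,line join=round]
\foreach \x in {0,2,...,32} {\filldraw[fill=black!10] (\x-1,-1)--(\x+1,-1)--(\x,-2)--cycle;}
\foreach \x in {1,3,...,31} {\filldraw[fill=black!10] (\x-1,-2)--(\x+1,-2)--(\x,-1)--cycle;}
\foreach \x in {0,8,16,24,28,32} {\filldraw[fill=black!10] (\x-1,-1)--(\x+1,-1)--(\x,0)--cycle;}
\filldraw[fill=black!10] (-2,0)--(-1,-1)--(0,0)--cycle;
\filldraw[fill=black!10] (-2,0)--(0,0)--(-1,1)--cycle;
\foreach \x/\shade in {0/10,8/30,16/30} {
\begin{scope}[shift={(\x,0)}]
\filldraw[fill=black!\shade] (0,0)--(3,3)--(5,3)--(4,4)--(2,4)--(0,2)--(-2,2)--cycle;
\draw (-1,1)--(1,1)--(0,2)--cycle;
\draw (0,2)--(2,2)--(1,3)--(3,3)--(2,4);
\draw (3,3)--(4,4);
\end{scope}}
\foreach \x in {24,26,...,32} {\filldraw[fill=black!30] (\x-1,3)--(\x+1,3)--(\x,2)--cycle;}
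\foreach \x in {25,27,...,33} {\filldraw[fill=black!30] (\x-1,2)--(\x+1,2)--(\x,3)--cycle;}
\foreach \x in {25,29,33} {\filldraw[fill=black!30] (\x-1,2)--(\x+1,2)--(\x,1)--cycle;}
\draw[line width=2pt] (5,3)--(6,2) (13,3)--(14,2) (21,3)--(23,3) (24,0)--(25,1) (28,0)--(29,1) (32,0)--(33,1);
\foreach \x in {8,16} {\filldraw[fill=white] (\x,0) circle (2.2pt);}
\node at (16,-2.55) {$A$};
\node at (3,4.5) {$B_0$};
\node at (11,4.5) {$B_1$};
\node at (19,4.5) {$B_2$};
\node at (28,3.55) {$T$};
\node[right] at (8.2,0) {\small $a_1$};
\node[right] at (16.2,0) {\small $a_2$};
\node[above right] at (4.8,3) {\small $o_0$};
\node[below left] at (6.3,2) {\small $m_1$};
\node[above right] at (12.8,3) {\small $o_1$};
\node[below left] at (14.3,2) {\small $m_2$};
\node[left] at (23.9,0) {\small $\xi_1$};
\node[right] at (32.6,0.4) {$*$};
\end{tikzpicture}
\caption{The contact graph for $k=2$ and $n=87$, which gives the growth rate $t^{2/5}$. The links and cranks are drawn thick. The points $o_{j-1},m_j,a_j$ are collinear for $1\le j\le k$.}
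\label{fig}
\end{figure}

\smallskip
\emph{Step 2: the square roots.} Given a small vector $z\in\R^{2n-4}$, we seek a configuration in which each edge $e\ne f,*$ has squared length $1+z_e$. We keep the names of the points as they move. In each body, place the points in order, each one after the second at a transversal intersection of two circles. This gives a copy of the body with the required edge lengths, which is analytic in $z$ and equals the original at $z=0$. We build $A$ keeping $f$ fixed. For $1\le j\le k$ we translate the copy of $B_j$ so that its hinge agrees with the point $a_j$ of $A$, and then rotate it clockwise about the hinge through an angle $\varphi_j$. Put $\varphi_0=0$.

In the lattice, $a_j-a_{j-1}=4$, $m_j-a_j=2\zeta^2$ and $o_j-a_j=\nu:=4+3\zeta^2$. So for $1\le j\le k$ and $z=0$, the squared length of the $j$th link is $1+\Psi(\varphi_{j-1},\varphi_j)$, where
$$\Psi(\sigma,\varphi)=\big|4+2\zeta^2\ee^{-\ii\varphi}-\nu\ee^{-\ii\sigma}\big|^2-1.$$
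We have $\Psi(0,\varphi)=12(1-\cos\varphi)$ and $\partial_\sigma\Psi(0,0)=-2\operatorname{Re}(\ii\nu\bar\zeta^2)=-4\sqrt3$. Thus
$$\Psi(\sigma,\varphi)=6\varphi^2-4\sqrt3\,\sigma+O\big(\sigma^2+|\sigma\varphi|+\varphi^4\big).$$
For general $z$, the condition on the $j$th link takes the form
\begin{equation}\label{link}
\Psi(\varphi_{j-1},\varphi_j)=\Gamma_j(\varphi_{j-1},\varphi_j,z).
\end{equation}
Here $\Gamma_j$ is analytic and vanishes when $z=0$. It is the sum of $z_{o_{j-1}m_j}$ and a function which involves $z$ only through the edges of $A$, $B_{j-1}$ and $B_j$. Let $\gamma$ be the differential of $z\mapsto\Gamma_1(0,0,z)$ at $z=0$.

Substitute
$$z=\delta^Nv,\qquad\varphi_j=\delta^{N/2^j}x_j\quad(1\le j\le k),$$
noting that all the exponents are positive integers. After dividing the $j$th equation of (\ref{link}) by $\delta^{N/2^{j-1}}$, we obtain a system which is analytic in $(x,\delta,v)$ and has the form
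\begin{equation}\label{roots}
6x_1^2=\gamma(v)+O(\delta),\qquad6x_j^2=4\sqrt3\,x_{j-1}+O(\delta)\quad(2\le j\le k).
\end{equation}
Let $e'$ be the edge of $T$ joining $\xi_3'$ to $\xi_3'+\zeta^2$. Let $v^0$ equal $1$ on $e'$ and on the first link $o_0m_1$, and $0$ on all other edges. Then $\gamma(v^0)=1$. At $(\delta,v)=(0,v^0)$ the system (\ref{roots}) has a solution with every $x_j>0$, and there its Jacobian in $x$ is triangular with diagonal entries $12x_j$. By the implicit function theorem it has a positive analytic solution $x_j(\delta,v)$ near $(0,v^0)$. In particular,
\begin{equation}\label{phik}
\varphi_k=\delta\,x_k(\delta,v),\qquad x_k(0,v^0)>0.
\end{equation}

\smallskip
\emph{Step 3: the carriage.} For the moment regard $\varphi=\varphi_k$ and $z$ as independent small parameters. We move the copy of $T$ rigidly so that the last link and the first two cranks have their prescribed lengths. These three conditions are nondegenerate at the lattice position. Indeed, suppose that an infinitesimal motion of $T$ preserves the three lengths to first order. The velocities of $\xi_1'$ and $\xi_2'$ are orthogonal to $\zeta$, and their difference is $2\ii$ times the angular velocity. So the angular velocity is zero. The motion is then a translation orthogonal to both $\zeta$ and the horizontal link $o_km_{k+1}$, and it vanishes. Hence there is a locally unique position of $T$, analytic in $(\varphi,z)$. Write the resulting squared length of the third crank as $1+W(\varphi,z)$.

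When $z=0$ this position is explicit. Translating $T$ by $\zeta(\ee^{-\ii\chi}-1)$ turns all three cranks into the unit vector $\zeta\ee^{-\ii\chi}$. The last link has unit length if
$$\big|1+\nu(1-\ee^{-\ii\varphi})+\zeta(\ee^{-\ii\chi}-1)\big|=1.$$
The linearization of this equation is $\operatorname{Re}(\ii\nu\varphi-\ii\zeta\chi)=0$, so it determines $\chi=3\varphi+O(\varphi^2)$. In particular $W(\varphi,0)=0$, and therefore
$$W(\varphi,z)=\ell_\varphi(z)+O(|z|^2),$$
where $\ell_\varphi$ is linear in $z$ and analytic in $\varphi$.

We compute $\ell_\varphi(v^0)$. The length of the first link does not enter $W$. Changing $z_{e'}$ alone moves only $\xi_3'$, which is the last point of $T$. Its neighbors in $T$ lie in the directions $\zeta$ and $\zeta^2$ from it. So the velocity $V=\partial\xi_3'/\partial z_{e'}$ at $z=0$ satisfies $\langle V,\zeta\rangle=0$ and $-2\langle V,\zeta^2\rangle=1$, where $\langle\cdot,\cdot\rangle$ is the real inner product. This gives $V=-\ii\zeta/\sqrt3$, and
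\begin{equation}\label{stress}
\ell_\varphi(v^0)=2\langle V,\zeta\ee^{-\ii\chi}\rangle=\frac2{\sqrt3}\sin\chi=2\sqrt3\,\varphi+O(\varphi^2).
\end{equation}

\smallskip
\emph{Step 4: conclusion.} Let $\theta(\delta,v)$ be the configuration obtained from $z=\delta^Nv$ and the angles of Step 2. It is analytic, and (H1) and (H2) hold by construction. Since $N\ge2$, (\ref{phik}) gives
$$d_*(\theta)-1=W(\delta x_k,\delta^Nv)=\delta^N\big(\ell_0(v)+\delta h(v)+O(\delta^2)\big),\qquad h(v)=x_k(0,v)\,\partial_\varphi\ell_\varphi(v)\big|_{\varphi=0}.$$
By (\ref{phik}) and (\ref{stress}), $h(v^0)=2\sqrt3\,x_k(0,v^0)>0$. This is (H3). Proposition \ref{propdyn} now applies, with $N/(2N+2)=1/(2+2^{1-k})$.
\end{proof}

\section{Examples}\label{secex}

\begin{example}\label{expath}
We begin with slow divergence on the line. Take $n=3$, $p_{12}=p_{23}=1/4$ and $p_{13}=0$. This is the endpoint of the family of affinities used in \cite{W} to prove the sharpness of the bounds there. The graph of positive affinities is a path, which is packable in $\R$. For $Y=(X,0,-X)$ with $X>0$, the flow (\ref{flow}) reduces to
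$$\frac{dX}{dt}=\frac{3X}{1+2\exp(3X^2)}.$$
Hence $3X^2\sim\log t$, and $\diam Y(t)\sim(\frac43\log t)^{1/2}$. Here the only force driving the points apart is the Gaussian repulsion of the pair $\{1,3\}$.
\end{example}

\begin{example}
Seven points in the plane are enough for SNE to reach the rate $t^{1/4}$ found in \cite{W} for t-SNE. Let $\theta^0$ be a regular hexagon of side $1$ together with its center. The contact graph is a wheel with $12=2n-2$ edges. Let $f$ be a spoke and $*$ an edge of the rim. Without $*$ the graph is a fan of five triangles, so the squared lengths $1+z_e$ determine a nearby configuration analytically. In it,
$$d_*=1+\ell(z)+h(z)+O(|z|^3),$$
with $\ell$ linear and $h$ a quadratic form. In a triangle with squared sides $1+z_1,1+z_2,1+z_3$, the angle opposite the third side is $\frac\pi3+(2z_3-z_1-z_2)/(2\sqrt3)+O(|z|^2)$. The six angles at the center add up to $2\pi$, so $\ell(z)$ is the sum of $z_e$ over the spokes, minus its sum over the other five edges of the rim.

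To see that $h\ne0$, keep the spokes at angles of $\pi/3$ and give them the squared lengths $1$ and $1+\varepsilon$ alternately. Every edge of the rim then has squared length
$$2+\varepsilon-\sqrt{1+\varepsilon}=1+\frac\varepsilon2+\frac{\varepsilon^2}8+O(\varepsilon^3),$$
and substitution gives $h(z)=\frac34\varepsilon^2+O(\varepsilon^3)$. Choosing $v^0$ with $h(v^0)\neq0$ and setting $z=\delta v$, we can apply Proposition \ref{propdyn} with $N=1$. So $\diam Y(t)$ is comparable to $t^{1/4}$ for an open set of affinities supported on the wheel and an open set of initial data.
\end{example}

\section{Further questions}\label{secq}

Our results fix the order of $\log\big(\frac12-\alpha(n,s)\big)$ for each $s\ge2$, but several finer points remain open.

\begin{enumerate}
\item[(i)] Which exponents occur as exact growth rates of $\diam Y(t)$? We have realized $1/(2+2^{1-k})$ for every $k\ge0$. Does every rational number in $(0,\frac12)$ occur?
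\item[(ii)] Does $\frac1n\log\big(\frac12-\alpha(n,s)\big)$ converge as $n\to\infty$, and how does the limit depend on $s$?
\item[(iii)] For $s\ge3$ our examples lie in a plane. Can exponents close to $\frac12$ be attained there from open sets of initial data?
\item[(iv)] For $s=1$, is $\diam Y(t)=O(\sqrt{\log t})$ for all affinities?
\item[(v)] Suppose that $G$ is packable but is not itself a contact graph. Are there always affinities with support exactly $G$ for which some solution is unbounded?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AHK} S. Arora, W. Hu and P. K. Kothari, \emph{An analysis of the t-SNE algorithm for data visualization}, Conference on Learning Theory (2018); arXiv:1803.01768.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in real algebraic geometry}, 2nd ed., Springer, 2006.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.

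\bibitem{CHMP} J. Calder, Z. Huang, R. Murray and A. Pickarski, \emph{On the continuum limit of t-SNE for data visualization}, arXiv:2604.12041.

\bibitem{CSMH} J. Cook, I. Sutskever, A. Mnih and G. E. Hinton, \emph{Visualizing similarity data with a mixture of maps}, AISTATS (2007), 67--74.

\bibitem{DG} D. D'Acunto and V. Grandjean, \emph{On gradient at infinity of semialgebraic functions}, Ann. Polon. Math. \textbf{87} (2005), 39--49.

\bibitem{DJK} T. Do, A. Jentzen and B. Kuckuck, \emph{On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials}, arXiv:2610.29211.

\bibitem{vdD} L. van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, 1998.

\bibitem{GHT} S. J. Gortler, M. Holmes-Cerfon and L. Theran, \emph{Higher order rigidity and energy}, arXiv:2506.03108.

\bibitem{HM} N. Haridas and R. Murray, \emph{On the abundance of critical points of the t-SNE energy}, arXiv:2609.04379.

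\bibitem{HR} G. E. Hinton and S. T. Roweis, \emph{Stochastic neighbor embedding}, Advances in Neural Information Processing Systems \textbf{15} (2002), 833--840.

\bibitem{JW} S. Jeong and H.-T. Wu, \emph{Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold}, arXiv:2401.17675.

\bibitem{KOS} K. Kurdyka, P. Orro and S. Simon, \emph{Semialgebraic Sard theorem for generalized critical values}, J. Differential Geom. \textbf{56} (2000), 67--92.

\bibitem{LS} G. C. Linderman and S. Steinerberger, \emph{Clustering with t-SNE, provably}, SIAM J. Math. Data Sci. \textbf{1} (2019), 313--332.

\bibitem{vM} L. van der Maaten, \emph{Accelerating t-SNE using tree-based algorithms}, J. Mach. Learn. Res. \textbf{15} (2014), 3221--3245.

\bibitem{vH} L. van der Maaten and G. Hinton, \emph{Visualizing data using t-SNE}, J. Mach. Learn. Res. \textbf{9} (2008), 2579--2605.

\bibitem{SS} U. Shaham and S. Steinerberger, \emph{Stochastic neighbor embedding separates well-separated clusters}, arXiv:1702.02670.

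\bibitem{So} P. Solern\'o, \emph{Effective \L ojasiewicz inequalities in semialgebraic geometry}, Appl. Algebra Engrg. Comm. Comput. \textbf{2} (1991), 1--14.

\bibitem{W} B. Weinkove, \emph{Stochastic neighborhood embedding and the gradient flow of relative entropy}, arXiv:2409.16963.

\bibitem{Wi} A. J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. \textbf{9} (1996), 1051--1094.

\end{thebibliography}

\end{document}
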